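# A Reflection Proof of the Regret Bound for Gaussian Process Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Information consistency of Bayesian Gaussian process (GP) methods rests on a regret bound of Seeger, Kakade, and Foster. Its standard proof combines convex duality, an auxiliary GP posterior, a relative entropy computation, and the representer theorem.**

**We give a proof that needs none of these. The integrand of the marginal likelihood is reflected about the competitor function, and the arithmetic mean of the two copies is replaced by their geometric mean. This yields the full theorem, with the same constants and with its equality case. Since the argument involves no expansion and no optimization, it also applies to nonsmooth likelihoods.**

***Index Terms*—Bayesian prediction, Gaussian process, information consistency, marginal likelihood, regret bound, symmetrization.**

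## I. Introduction

Consider the task of predicting responses $y_1,\ldots,y_n\in\mathcal Y$, one at a time, from covariates $\boldsymbol x_1,\ldots,\boldsymbol x_n\in\mathcal X$. A likelihood $P(y|a)$, $a\in\mathbb R$, turns each function $f:\mathcal X\to\mathbb R$ into an *expert*, and a prior $P_{bs}$ over functions determines a *Bayesian strategy*. Given the covariates, they assign to $\boldsymbol y_{\le n}=(y_1,\ldots,y_n)$ the probabilities (or densities)

$$P(\boldsymbol y_{\le n}|f)=\prod_{i=1}^nP(y_i|f(\boldsymbol x_i)),\qquad P_{bs}(\boldsymbol y_{\le n})=\int P(\boldsymbol y_{\le n}|g)\,dP_{bs}(g).\tag{1}$$

The negative logarithms of these numbers are the cumulative log losses. The excess of the Bayesian loss over the expert's loss is the *regret*.

If the responses are drawn from $P(\cdot|f)$, the mean regret is the relative entropy $\mathrm D[P(\boldsymbol y_{\le n}|f)\,\|\,P_{bs}(\boldsymbol y_{\le n})]$. The strategy is *information consistent* over a class of functions if this quantity, averaged over the covariates, is $o(n)$ for each $f$ in the class [3]. A regret bound that holds for every sequence is therefore a tool for proving consistency.

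Seeger, Kakade, and Foster [1], [2] gave such a bound for a zero-mean GP prior with covariance function $K$. If the curvature of the loss is at most $c$, the regret against $f$ is at most

$$\frac12\|f\|_K^2+\frac12\log|\boldsymbol I+c\boldsymbol K|.$$

Here $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space (RKHS) of $K$, $\boldsymbol K=(K(\boldsymbol x_i,\boldsymbol x_j))_{i,j}$, and $|\cdot|$ applied to a matrix is the determinant. The convergence rates in [1] are derived from this bound.

Our contribution is a simpler proof. For a measurable function $J\ge0$ on a Euclidean space and any point $f$ of that space,

$$\int J(v)\,dv=\int\frac{J(f+v)+J(f-v)}2\,dv\ \ge\ \int\sqrt{J(f+v)J(f-v)}\,dv,\tag{2}$$

because the maps $v\mapsto f\pm v$ preserve volume. We take $J$ to be likelihood times prior density, and read the regret bound off the right-hand side. Symmetrization of this kind is a classical way to bound the Gaussian measure of a shifted set [12], [13].

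Section II states the theorem. Its complete proof is Appendix I, which can be read directly afterwards. Section III applies the same argument to nonsmooth likelihoods, and Section IV compares it with earlier proofs.

## II. Main Result

Only the defining properties of a GP and of an RKHS will be used. Under a zero-mean GP with covariance function $K$, the vector of function values at $\boldsymbol x_1,\ldots,\boldsymbol x_n$ has distribution $N(\boldsymbol 0,\boldsymbol K)$. The RKHS $\mathcal H$ is a Hilbert space of functions which contains each $k_i=K(\cdot,\boldsymbol x_i)$ and satisfies

$$(g,k_i)_K=g(\boldsymbol x_i)\quad\text{for all }g\in\mathcal H.\tag{3}$$

In particular, $(k_i,k_j)_K=\boldsymbol K_{i,j}$.

*Theorem 1 (Seeger, Kakade, and Foster [1], [2]):* Suppose that $P_{bs}$ is a zero-mean GP prior with covariance function $K$, and that for some $c>0$ the likelihood satisfies

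$$-\frac{d^2}{da^2}\log P(y|a)\le c\qquad\text{for all }y\in\mathcal Y,\ a\in\mathbb R.\tag{4}$$

Then, for every data sequence in $(\mathcal X\times\mathcal Y)^n$ and every $f\in\mathcal H$,

$$-\log P_{bs}(\boldsymbol y_{\le n})\le-\log P(\boldsymbol y_{\le n}|f)+\frac12\|f\|_K^2+\frac12\log|\boldsymbol I+c\boldsymbol K|.\tag{5}$$

If $P(y|a)=N(y|a,\sigma^2)$ and $c=\sigma^{-2}$, then equality holds for some $f$ of the form $\sum_{i=1}^n\alpha_ik_i$.

The proof is in Appendix I. It allows $\boldsymbol K$ to be singular, and it does not require the loss to be convex or bounded below.

Each of the last two terms in (5) comes from one factor of the geometric mean in (2). The prior contributes $e^{-\|f\|_K^2/2}$, by the parallelogram law. The likelihood loses at most a factor $e^{-(c/2)\sum_iv(\boldsymbol x_i)^2}$ relative to its value at $f$, and the prior mean of this factor is $|\boldsymbol I+c\boldsymbol K|^{-1/2}$.

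## III. Application to Nonsmooth Likelihoods

Assumption (4) serves only to compare the likelihood at two points with the likelihood at their midpoint. Any such comparison gives a regret bound.

*Theorem 2:* Let the prior be as in Theorem 1, and let $P(y|a)$ be positive and measurable in $a$. Suppose that a measurable function $\psi:\mathbb R\to[0,\infty)$ satisfies

$$\sqrt{P(y|a+t)P(y|a-t)}\ge P(y|a)\,e^{-\psi(t)}\qquad\text{for all }y,a,t.\tag{6}$$

Then, with $\boldsymbol u\sim N(\boldsymbol 0,\boldsymbol K)$, for every data sequence and every $f\in\mathcal H$,

$$-\log P_{bs}(\boldsymbol y_{\le n})\le-\log P(\boldsymbol y_{\le n}|f)+\frac12\|f\|_K^2-\log\mathrm E\left[e^{-\sum_i\psi(u_i)}\right].\tag{7}$$

If in addition $\mathcal Y=\mathbb R$ and $P(y|a)\propto e^{-\psi(y-a)}$, with $\psi$ even and $\psi(0)=0$, then equality holds for $\boldsymbol y_{\le n}=\boldsymbol 0$ and $f=0$.

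The proof is in Appendix II. As an example, take Laplace noise, $P(y|a)=(2b)^{-1}e^{-|y-a|/b}$, for which (4) fails. The triangle inequality gives (6) with $\psi(t)=|t|/b$, so (7) holds and its last term cannot be reduced. Since $|t|/b\le ct^2/2+1/(2cb^2)$, the regret is at most

$$\frac12\|f\|_K^2+\frac12\log|\boldsymbol I+c\boldsymbol K|+\frac{n}{2cb^2}\qquad\text{for every }c>0.$$

Take expectations, divide by $n$, and let first $n$ and then $c$ tend to infinity. It follows that GP prediction with Laplace noise is information consistent over $\mathcal H$ whenever $\mathrm E[\log|\boldsymbol I+c\boldsymbol K|]=o(n)$ for each fixed $c$.

## IV. Conclusion

We have derived the GP regret bound from midpoint convexity, the parallelogram law, and the inequality between the arithmetic and geometric means of two numbers. The only Gaussian computation is the evaluation of a density at the origin.

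The proof in [1], [2] is variational and builds on the parametric analysis of Kakade and Ng [4]. Wang and Shi [5] extend the consistency result to further likelihoods, and recent work on logistic prediction still uses the variational argument [6], [7].

A second group of papers estimates the marginal likelihood directly, and these are closer to our approach. Zhdanov and Vovk [8] treat the Gaussian likelihood by exact integration. They pass to kernels by identifying the span of the $k_i$ with a Euclidean space and invoking the representer theorem. We use the same identification, but include $f$ in the span, which makes the representer theorem unnecessary. Clerico *et al.* [9] treat finite-dimensional generalized linear models by expanding the convex regularized loss about its minimizer, where the linear term vanishes. Wu *et al.* [10] use a uniform prior and discard the linear term of a Taylor expansion by integrating over a half ball, at an additional cost of $\log2$. Integrating an exponentiated quadratic lower bound on the log likelihood is also familiar from approximate inference [11].

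These direct arguments are not stated in the generality of Theorem 1, but expansion about the minimizer can be completed to a proof of it. The table compares that route and the proof in [1] with ours. In it, $\boldsymbol A$ is a feature matrix with $\boldsymbol A\boldsymbol A^T=\boldsymbol K$.

| Task | Variational proof [1] | Expansion about the minimizer | Reflection |
|---|---|---|---|
| Reach finite dimension | Representer theorem; reduction of relative entropy between processes | Span of the $k_i$; representer theorem | Span of $f$ and the $k_i$ |
| Bound the integral | Convex duality; auxiliary GP posterior | Existence of a minimizer; first-order condition | Inequality (2) |
| Use the curvature bound | Taylor expansion; posterior covariance | Taylor expansion; Hessian bound | Midpoint convexity |
| Obtain the determinant | Gaussian relative entropy; tuning a variance to cancel traces | Gaussian integral; $\det(\boldsymbol I+c\boldsymbol A^T\boldsymbol A)=\det(\boldsymbol I+c\boldsymbol A\boldsymbol A^T)$ | Gaussian density at $\boldsymbol 0$ |

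The reflection idea is borrowed from the standard proof of an inequality usually attributed to Borell: under a centered Gaussian measure, shifting a symmetric set by an RKHS element $f$ retains at least a fraction $e^{-\|f\|_K^2/2}$ of its mass (see [12], [13]). Such estimates underlie the small ball analysis of GP information rates by van der Vaart and van Zanten [14]. We apply the reflection to the whole integrand, likelihood included, which gives the exact constants in (5). We are not aware of an earlier proof of Theorem 1 along these lines.

## Appendix I

*Proof of Theorem 1:* Let $V$ be the span of $f,k_1,\ldots,k_n$, a finite-dimensional Euclidean space under $(\cdot,\cdot)_K$. Let $u$ be a standard Gaussian vector in $V$, with density $\gamma(v)\propto e^{-\|v\|_K^2/2}$. (If $V=\{0\}$, integration over $V$ means evaluation at $0$.)

By (3), the values $u(\boldsymbol x_i)=(u,k_i)_K$ are jointly Gaussian, with mean zero and covariances $(k_i,k_j)_K$. Thus $\boldsymbol u=(u(\boldsymbol x_i))_i$ has the distribution $N(\boldsymbol 0,\boldsymbol K)$ prescribed by the prior. The likelihood depends on these values only, so

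$$P_{bs}(\boldsymbol y_{\le n})=\int_VJ(v)\,dv,\qquad J(v)=P(\boldsymbol y_{\le n}|v)\,\gamma(v).$$

By (4), the function $a\mapsto\log P(y|a)+ca^2/2$ is convex. Comparing its value at $a$ with the average of its values at $a\pm t$ gives

$$\sqrt{P(y|a+t)P(y|a-t)}\ge P(y|a)\,e^{-ct^2/2}.\tag{8}$$

The parallelogram law gives

$$\sqrt{\gamma(f+v)\gamma(f-v)}=e^{-\|f\|_K^2/2}\,\gamma(v).\tag{9}$$

Apply (2), then (9) and (8), the latter with $y=y_i$, $a=f(\boldsymbol x_i)$, $t=v(\boldsymbol x_i)$ for each $i$:

$$P_{bs}(\boldsymbol y_{\le n})\ \ge\ \int_V\sqrt{J(f+v)J(f-v)}\,dv\ \ge\ P(\boldsymbol y_{\le n}|f)\;e^{-\|f\|_K^2/2}\;\mathrm E\left[e^{-c\,\boldsymbol u^T\boldsymbol u/2}\right].\tag{10}$$

The last expectation equals $|\boldsymbol I+c\boldsymbol K|^{-1/2}$. Indeed, adding independent $N(\boldsymbol 0,\boldsymbol I)$ noise to $\sqrt c\,\boldsymbol u$ gives the identity of continuous densities $\mathrm E[N(\boldsymbol z|\sqrt c\,\boldsymbol u,\boldsymbol I)]=N(\boldsymbol z|\boldsymbol 0,\boldsymbol I+c\boldsymbol K)$, and we set $\boldsymbol z=\boldsymbol 0$. Taking negative logarithms in (10) proves (5).

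For the Gaussian likelihood with $c=\sigma^{-2}$, the convex function above is affine, so (8) is an equality. Form $J$ on the span of the $k_i$. It is a multiple of a Gaussian density on that space, so it is symmetric about its mean $f=\sum_i\alpha_ik_i$. For this $f$, the space $V$ is the span of the $k_i$, and $J(f+v)=J(f-v)$ for all $v\in V$. Both inequalities in (10) are then equalities. ∎

## Appendix II

*Proof of Theorem 2:* Use (6) in place of (8) in the derivation of (10). The expectation in (10) becomes $\mathrm E[e^{-\sum_i\psi(u_i)}]$, which proves (7). Under the additional assumptions, write $P(y|a)=Z^{-1}e^{-\psi(y-a)}$. For $\boldsymbol y_{\le n}=\boldsymbol 0$ and $f=0$, (1) gives $P(\boldsymbol y_{\le n}|f)=Z^{-n}$ and $P_{bs}(\boldsymbol y_{\le n})=Z^{-n}\,\mathrm E[e^{-\sum_i\psi(u_i)}]$, so (7) is an equality. ∎
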